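# A Short Proof of a Corrected Regret Bound for Adaptive Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit STT-MPC, an adaptive tube-based Model Predictive Control (MPC) algorithm for constrained linear systems. Tranos and Proutiere (2023) state that its regret against an oracle tube MPC is $\tilde O(T^{1/2+\epsilon})$, where $\epsilon$ sets the decay of the excitation. **This statement cannot be proved as printed: we give an instance with linear regret for every $\epsilon<1/2$.** We prove the corrected bound $\tilde O(T^{1/2+\epsilon}+T^{1-\epsilon})$ when the disturbance has a regular density and the MPC problems are well posed. In this setting the stated bound holds for $\epsilon\ge1/4$, and a second instance shows that it fails for every smaller $\epsilon$. The proof needs no decay of sensitivity and never compares the two trajectories. It combines a telescoping identity with the classical bounds of Doeblin and Hoffman.

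## 1. Introduction

Regret measures what a controller pays for not knowing the dynamics. For linear systems with constraints, regret bounds are known against linear or truncated linear controllers (Li et al., 2021; Schiffer & Janson, 2025) and under chance constraints (Hutchinson et al., 2026). Tube MPC with least-squares confidence sets has mostly been studied for feasibility and stability (Tranos et al., 2022; Lei et al., 2026).

When the benchmark is itself an MPC law, the usual approach is to show that the learner's trajectory stays close to the benchmark's. This requires decay of sensitivity (Shin et al., 2022; Lin et al., 2022) or incremental stability (Karapetyan et al., 2023). Tranos and Proutiere (2023), abbreviated TP below, take this route. Their Theorem 4.1 asserts that, with probability at least $1-\delta$,

$$R_T\le C\big((\log(T/\delta)^{1/2}+1)\,T^{1/2+\epsilon}+\log(1/\delta)+1\big),\tag{1}$$

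and that $\mathbb E R_T\le C\log(T)^{1/2}T^{1/2+\epsilon}$ when $\delta=T^{-2}$. Theirs is the only proof we know of, and it has two gaps. It bounds $\sum_{t\le T}t^{-\epsilon}$ by $O(T^{1/2+\epsilon})$, which requires $\epsilon\ge1/4$. It also uses a local sensitivity bound, without checking that the early errors are small enough for that bound to apply. Section 5 shows that neither gap can be closed.

In this work, we compare the learner's input with the input the oracle would choose *at the learner's own state*. The Poisson equation of the oracle turns these one-step differences into regret, so a mistake of any size costs at most a constant. This device is classical (Mandl, 1974; Ortner & Ryabko, 2012), as is the observation that noise smooths value functions (Osband & Van Roy, 2014). Muñoz-Carpintero and Cannon (2019) apply Markov chain arguments to MPC, and our treatment of the quadratic program adapts Robinson (1981). We use no result of TP or of Tranos et al. (2022).

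**Notation.** Norms are Euclidean or Frobenius, $\|\cdot\|_2$ is the spectral norm, and $\mathcal B(x,r)$ is a closed ball. Vector inequalities are entrywise. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend on the instance and the design parameters, but not on $t$, $T$ or $\delta$. The constant in (1) must also be read this way, since scaling the costs scales the regret.

## 2. Problem Setting

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^{d_x},\quad u_t\in\mathbb R^{d_u},$$
with unknown parameter $\theta^\star=[A\ B]$. A generic parameter is written $\theta=[A(\theta)\ B(\theta)]$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q\succeq0$. We take $R\succ0$, where TP allow $R\succeq0$, so that the MPC input is unique. The first four assumptions are those of TP.

**Assumption 2.1 (Parameter uncertainty).** A known polytope $\Theta_0$ contains $\theta^\star$ in its interior.

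**Assumption 2.2 (Additive disturbance).** The $w_t$ are i.i.d. and centered, with covariance a positive multiple of the identity. They lie in $\mathcal B(0,3\sigma)\subset\mathcal W$, where $\mathcal W$ is a known polytope.

**Assumption 2.3 (Constraints).** The set $\mathcal C=\{(x,u):Fx+Gu\le\mathbf 1\}$ is compact.

**Assumption 2.4 (Stabilizing gain).** For a known $K$, the matrix $\Phi(\theta)=A(\theta)+B(\theta)K$ is stable for every $\theta\in\Theta_0$.

The next assumption is new. It covers uniform noise on a ball, and Gaussian noise conditioned on a ball. Section 5 shows that it cannot simply be dropped.

**Assumption 2.5 (Regular density).** The disturbance has a density $\varphi$ that is bounded away from zero near the origin and satisfies $\int|\varphi(w+y)-\varphi(w)|\,dw\le C\|y\|$ for all $y$.

## 3. Model Predictive Control

STT-MPC applies $u_t=Kx_t+v_t+\zeta_t$, where $v_t$ comes from a quadratic program and $\zeta_t$ is an excitation signal. We recall the algorithm and fix some details that TP leave open. In particular, we approximate balls by their circumscribed cubes.

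Section 3.3 shows that $(x_t,u_t)$ is surely bounded. Hence $R_T\le CT$, and (1) is trivial for $\epsilon\ge1/2$. We therefore take $\epsilon\in(0,1/2)$.

### 3.1. Estimation and excitation

Let $\sigma_t=d_x^{1/4}\sigma\max(t,1)^{-\epsilon}$. The signal $\zeta_t$ is an independent $\mathcal N(0,\sigma_t^2I)$ vector projected on $\mathcal B(0,3\sigma_t)$. With $y_s=(x_s,u_s)$ and $\Lambda_t=\sum_{s\le t-2}y_sy_s^\top$, the least-squares estimate is $\hat\theta_t=(\sum_{s\le t-2}x_{s+1}y_s^\top)\Lambda_t^\dagger$. Define
$$t^\star=c_1+c_2\log(1/\delta),\qquad r_t^2=c_3\log(t/\delta)\,t^{2\epsilon-1},$$
$$\mathcal G=\{\|\hat\theta_t-\theta^\star\|\le r_t\text{ for all }t\ge t^\star\}.$$

Before $t^\star$, the algorithm uses $\Theta_t=\Theta_0$ and a fixed model $\theta_t=\theta_0\in\Theta_0$. From $t^\star$ on, $\theta_t$ is the projection of $\hat\theta_t$ on $\Theta_0$. (TP do not project, and then the terminal cost may be undefined; see Remark 5.2.) The set $\Theta_t$ is the intersection of $\Theta_{t-1}$ with the cube around $\mathcal B(\theta_t,2r_t)$. If this intersection is empty, we keep $\Theta_{t-1}$.

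TP take the following lemma from earlier work. For completeness we prove it by the small-ball method (Simchowitz et al., 2018; Li et al., 2021).

**Lemma 3.1.** *If $c_1,c_2,c_3$ are large enough, then $\mathbb P(\mathcal G)\ge1-\delta/2$ for every $\delta\in(0,1)$.*

*Proof.* Unit projections of $w_s$ and of $\zeta_s/\sigma_s$ are centered and bounded, with variance bounded below. So each exceeds $c$ with probability at least $c$, and so does its negative.

Fix a unit vector $e=(e_x,e_u)$ and a small constant $b>0$. If $\|e_u\|\ge b$, the randomness of $\zeta_s$ gives $|e^\top y_s|\ge c\sigma_s$ with conditional probability at least $c$. If $\|e_u\|<b$, the randomness of $w_{s-1}$ gives $|e_x^\top x_s|\ge c$ with conditional probability at least $c$. Since $|e_u^\top u_s|\le Cb$, this again implies $|e^\top y_s|\ge c\sigma_s$. By Azuma's inequality, $\|\Lambda_t^{1/2}e\|\ge c\sigma_t\sqrt t$ except with probability $C\exp(-ct)$.

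Since $\|\Lambda_t^{1/2}\|\le C\sqrt t$, it suffices to check this on a net of the sphere whose mesh is a small multiple of $\sigma_t$. Such a net has polynomially many points in $t$. A union bound gives $\Lambda_t\succeq ct^{1-2\epsilon}I\succeq I$ for all $t\ge t^\star$, except with probability $C\exp(-ct^\star)\le\delta/4$.

Now use Theorem 1 of Abbasi-Yadkori et al. (2011). For conditionally $\nu$-sub-Gaussian scalars $\xi_s$ and predictable $y_s$, it states that with probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{s\le t-2}y_s\xi_s\Big\|^2_{(I+\Lambda_t)^{-1}}\le2\nu^2\log\frac{\det(I+\Lambda_t)^{1/2}}{\delta'}.$$
Apply it to each coordinate of $w_s$, with $\nu=3\sigma$ and $\delta'=\delta/(4d_x)$. We have $\hat\theta_t-\theta^\star=(\sum_s w_sy_s^\top)\Lambda_t^{-1}$ and $\Lambda_t^{-1}\preceq2(I+\Lambda_t)^{-1}$. Hence $\|\hat\theta_t-\theta^\star\|^2\le C\log(t/\delta)t^{2\epsilon-1}$. $\square$

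We fix such constants $c_1,c_2,c_3$ from now on.

### 3.2. Polytopic tubes

We use two classical facts about polyhedra.

**(H)** *For a fixed finite system of linear equations and inequalities, every point that violates it by at most $\eta\le c$ is within $C\eta$ of a solution.* For a consistent system this is the bound of Hoffman (1952). For an inconsistent one, Farkas' lemma shows that no such point exists.

**(Q)** *Suppose a parameter enters a strictly convex quadratic program affinely, and only through the linear term and the right-hand side. Then the minimizer is continuous and piecewise affine, hence Lipschitz, on the polyhedron of feasible parameters* (Bemporad et al., 2002).

Tube sections have the form $\{x:Ex\le a\}$. The rows of $E$ are nonzero. The set $\{Ex\le\mathbf 1\}$ is a polytope that every $\Phi(\theta)$, $\theta\in\Theta_0$, maps into $\{Ex\le\lambda\mathbf 1\}$, where $\lambda<1$. The nonnegative matrices $H(\theta)$ and $H_c$ solve
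$$H(\theta)E=E\Phi(\theta),\qquad H_cE=F+GK$$
with minimal row sums, ties being broken by least norm. By duality, the $i$th row sum of $H(\theta)$ equals $\max_{Ex\le\mathbf 1}[E\Phi(\theta)x]_i$. This is at most $\lambda$ and is Lipschitz in $\theta$. By (Q), $H$ is Lipschitz as well.

Let $\mathcal Z_t$ be the cube of half-width $3\sigma_t$, in the appropriate dimension, and let $\bar B_t=\max_{\theta\in\Theta_t}\|B(\theta)\|_2$. The vector $\bar w_t$ is the entrywise maximum of $Ew$ over $\mathcal W\oplus\bar B_t\mathcal Z_t$. The vector $\bar\zeta_t$ is the entrywise maximum of $G\zeta$ over $\mathcal Z_t$.

### 3.3. The tube MPC problem

A *plan* is a vector $\mathbf z=(\mathsf v_0,\dots,\mathsf v_{N-1},a_0,\dots,a_N)$. Setting $\mathsf v_N=0$ and $a_{N+1}=a_N$ lets us write the terminal constraints like the others. Problem $\mathcal P_t(x)$ minimizes, with $\theta=\theta_t$,
$$J_\theta(x,\mathbf z)=\sum_{k<N}\big(\|\mathsf x_k\|_Q^2+\|\mathsf v_k\|_R^2\big)+\|\mathsf x_N\|^2_{P(\theta)}.$$
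Here $\mathsf x_0=x$, $\mathsf x_{k+1}=\Phi(\theta)\mathsf x_k+B(\theta)\mathsf v_k$, and $P(\theta)-\Phi(\theta)^\top P(\theta)\Phi(\theta)=Q+K^\top RK$. The constraints are, for $0\le k\le N$ and every vertex $\theta'$ of $\Theta_t$,
$$Ex\le a_0,\qquad H(\theta')a_k+EB(\theta')\mathsf v_k+\bar w_t\le a_{k+1},\qquad H_ca_k+G\mathsf v_k+\bar\zeta_t\le\mathbf 1.\tag{2}$$

STT-MPC solves $\mathcal P_t(x_t)$ and takes $v_t=\mathsf v_0$. If this problem is infeasible, it reverts to the latest pair $(\theta_\tau,\Theta_\tau)$ that makes it feasible. If there is none, we set $v_t=0$. Let $M_T$ be the number of $t<T$ for which $\mathcal P_t(x_t)$ is infeasible.

**Boundedness.** Given a feasible plan, let $\tilde x_k$ be its noise-free trajectory under one vertex model. Induction on (2) gives $E\tilde x_k\le a_k$ and $(\tilde x_k,K\tilde x_k+\mathsf v_k)\in\mathcal C$. So $x$ and the $\mathsf v_k$ are bounded, and the $a_k$ are bounded below. Since $H\mathbf 1\le\lambda\mathbf 1$, capping all entries of the $a_k$ at a large constant preserves (2). We may thus take optimal plans to be bounded. Since $v_t$ is always bounded and $A+BK$ is stable, $(x_t,u_t)$ is surely bounded.

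**The oracle.** Its problem uses the model $\theta^\star$, the set $\{\theta^\star\}$ and no excitation. Write $\bar w^\star$ for the resulting value of $\bar w_t$. Let $\mathcal X$ be its polytope of feasible states, $V(x)$ its value and $\kappa(x)$ its optimal $\mathsf v_0$. Put $f(x)=(A+BK)x+B\kappa(x)$. After projecting out the $a_k$, (Q) shows that $\kappa$ and $f$ are Lipschitz on $\mathcal X$.

We recall the standard shift argument (Mayne et al., 2000). If a plan is feasible for the oracle at $x$, then $(\mathsf v_1,\dots,\mathsf v_N,a_1,\dots,a_{N+1})$ is feasible at $(A+BK)x+B\mathsf v_0+w$ for every $w\in\mathcal W$. Shifting the optimal plan with $w=0$ and using the equation for $P$ bounds $V(f(x))$. Thus
$$(A+BK)x+B\mathsf v_0+\mathcal W\subset\mathcal X,\qquad V(f(x))\le V(x)-\|\kappa(x)\|_R^2.\tag{3}$$

Regret is defined only if the oracle is feasible. We also ask for some slack in its terminal constraints.

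**Assumption 3.2 (Well-posed oracle).** We have $x_0\in\mathcal X$, and some $a^\circ>0$ satisfies $H(\theta^\star)a^\circ+\bar w^\star<a^\circ$ and $H_ca^\circ<\mathbf 1$.

The plan $\mathbf z^\circ=(0,\dots,0,a^\circ,\dots,a^\circ)$ then has slack at least some $\gamma>0$ in every oracle constraint at $x=0$. In particular, $0$ is interior to $\mathcal X$.

Call the algorithm *recursively feasible* if, under $\mathcal G$, $M_T=0$ for all $T$. TP quote this property from Tranos et al. (2022). The proof there passes from the vertices of $\Theta_{t-1}$ to those of $\Theta_t$, a step we can justify when $H$ is entrywise convex. We treat that case here, and keep $M_T$ in our bound so that it applies to every tube shape.

**Lemma 3.3.** *Suppose that $\mathcal P_0(x_0)$ is feasible and the entries of $H$ are convex on $\Theta_0$. Then the algorithm is recursively feasible and Assumption 3.2 holds.*

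*Proof.* Write $H(\theta)a_k=E\Phi(\theta)\tilde x_k+H(\theta)(a_k-E\tilde x_k)$. This is convex in $\theta$, because $a_k\ge E\tilde x_k$. So (2) extends from the vertices to all of $\Theta_t$. Under $\mathcal G$ we have $\theta^\star\in\Theta_{t+1}\subset\Theta_t$, and $\bar w_t,\bar\zeta_t$ are nonincreasing. The shifted plan is therefore feasible at time $t+1$.

Likewise, the initial plan is feasible for the oracle. Since $\bar w_0>\bar w^\star$, it satisfies $H(\theta^\star)a_N+\bar w^\star<a_N$. Iterating gives $a_N\ge\bar w^\star>0$. Take $a^\circ=(1-s)a_N$ with $s>0$ small. $\square$

Convexity holds for box tubes $E=[S;-S]$ with $S$ invertible. There the entries of $H(\theta)$ are the positive and negative parts of those of $S\Phi(\theta)S^{-1}$.

## 4. Regret Analysis

The oracle starts at $x_0$, faces the same disturbances, and applies $u_t^\star=Kx_t^\star+\kappa(x_t^\star)$. The regret is $R_T=\sum_{t<T}\big(\ell(x_t,u_t)-\ell(x_t^\star,u_t^\star)\big)$.

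**Theorem 4.1.** *Let Assumptions 2.1–2.5 and 3.2 hold. For every $T\ge1$, with probability at least $1-\delta$, the event $\mathcal G$ occurs and*
$$R_T\le C\big((\log(T/\delta)^{1/2}+1)\,T^{1/2+\epsilon}+T^{1-\epsilon}+\log(1/\delta)+1+M_T\big).$$
*In particular, if the algorithm is recursively feasible and $\epsilon\ge1/4$, then (1) holds with probability at least $1-\delta$. In that case, taking $\delta=T^{-2}$ with $T\ge2$ gives $\mathbb ER_T\le C\log(T)^{1/2}T^{1/2+\epsilon}$.*

We need one lemma on the oracle's closed loop and one on a single step of the learner. Let $\ell^\star(x)=\ell(x,Kx+\kappa(x))$.

**Lemma 4.2.** *There are a number $\bar\ell$ and a bounded function $h$ on $\mathbb R^{d_x}$ such that $\bar h(y)=\mathbb E\,h(y+w_0)$ is Lipschitz and*
$$\bar\ell+h(x)=\ell^\star(x)+\bar h(f(x))\qquad\text{for all }x\in\mathcal X.$$

*Proof.* By (3), the oracle's state is a Markov chain on $\mathcal X$. Call its kernel $\Pi$. Let $\varphi\ge c$ on $\mathcal B(0,2r)$. Since $f(0)=0$, there is a ball $S\subset\mathcal X$ centered at $0$ with $S\cup f(S)\subset\mathcal B(0,r)$. From any point of $S$, the next state has density at least $c$ on $S$.

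Along a noise-free orbit, (3) gives $\sum_k\|\kappa(f^k(x))\|^2\le C$. Since $A+BK$ is stable, also $\sum_k\|f^k(x)\|^2\le C$. So there is an $n$, independent of $x$, such that the orbit visits $\frac12S$ at some time $k<n$. As $f$ is Lipschitz, the chain is in $S$ at time $k$ whenever the disturbances until then are small enough, which has probability at least $c$.

Combining the two paragraphs gives Doeblin's condition: $\Pi^n(x,\cdot)\ge c\,\mathrm{Unif}(S)$ for all $x\in\mathcal X$. Hence $\Pi^n$ contracts the oscillation of bounded functions by a factor $1-c$, and $\Pi^k\ell^\star$ converges uniformly and geometrically to a constant $\bar\ell$. Set $h=\sum_{k\ge0}(\Pi^k\ell^\star-\bar\ell)$ on $\mathcal X$ and $h=0$ elsewhere. This solves the equation, and Assumption 2.5 gives $|\bar h(y)-\bar h(y')|\le C\|h\|_\infty\|y-y'\|$. $\square$

Let $\eta_t=r_t+\sigma_t$ for $t\ge1$, and let $\eta^\circ>0$ be a small constant. Call a step $t\ge t^\star$ *regular* if

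- $\|\hat\theta_s-\theta^\star\|\le r_s$ for all $s\in[t^\star,t]$,
- $\eta_t\le\eta^\circ$, and
- $\mathcal P_t(x_t)$ is feasible.

**Lemma 4.3.** *There are positive constants $\beta$ and $\eta^\circ<1/\beta$ such that, at every regular step:*

*(i) $Ax_t+Bu_t$ is within $C\eta_t$ of a point $y$ with $y+\mathcal W\subset\mathcal X$;*

*(ii) if $x_t\in(1-\beta\eta_t)\mathcal X$, then $\|v_t-\kappa(x_t)\|\le C\eta_t$.*

*Proof.* Put $\eta=\eta_t$. Write the oracle's constraints as $g_i^\top\mathbf z\le b_i(x)$, with $b_i$ affine. At a regular step, $\theta_t$ and all of $\Theta_t$ are within $O(\eta)$ of $\theta^\star$, and $H$ and $P$ are Lipschitz on $\Theta_0$. So the learner's constraints consist of one or more copies of each oracle constraint, with coefficients perturbed by $O(\eta)$. The coefficients of the objective are also perturbed by $O(\eta)$. Let $\mathbf z$ be a bounded optimal plan of the learner.

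(i) The pair $(x_t,\mathbf z)$ violates the oracle's constraints by $O(\eta)$. By (H), it is within $O(\eta)$ of a feasible pair. Apply (3) to that pair, and use $\|\zeta_t\|\le3\eta$.

(ii) Take KKT multipliers at $\mathbf z$. Let $\mu_i$ be their sum over the copies of constraint $i$, and let $I=\{i:\mu_i>0\}$. For a constant $C_0$ that does not depend on $\beta$,
$$|g_i^\top\mathbf z-b_i(x_t)|\le C_0\eta\quad(i\in I),\qquad\Big\|\nabla_{\mathbf z}J_{\theta^\star}(x_t,\mathbf z)+\sum_{i\in I}\mu_ig_i\Big\|\le C_0\eta\,(1+\|\mu\|_1).\tag{4}$$

We first bound $\mu$. Set $\beta=2C_0/\gamma$. Mix an oracle plan at $x_t/(1-\beta\eta)$ with $\mathbf z^\circ$, giving the latter weight $\beta\eta$. The result is an oracle plan $\bar{\mathbf z}$ at $x_t$ with slack at least $2C_0\eta$. Hence $g_i^\top(\mathbf z-\bar{\mathbf z})>0$ for all $i\in I$, and the convex hull of $\{g_i:i\in I\}$ misses the origin. There are only finitely many sets $I$, so $\|\sum_i\mu_ig_i\|\ge c\|\mu\|_1$. For $\eta^\circ$ small, (4) now gives $\|\mu\|_1\le C$.

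Therefore $(x_t,\mathbf z,\mu)$ violates by only $O(\eta)$ the following linear system in $(x',\mathbf z',\mu')$:
$$\nabla_{\mathbf z}J_{\theta^\star}(x',\mathbf z')+\sum_{i\in I}\mu_i'g_i=0,\qquad\mu'\ge0,\qquad g_i^\top\mathbf z'\le b_i(x')\ \text{ for all }i,\text{ with equality on }I.$$
By (H), applied to each of these finitely many systems, a solution lies within $O(\eta)$. It satisfies the oracle's KKT conditions, so $\mathsf v_0'=\kappa(x')$. The claim follows because $\kappa$ is Lipschitz. $\square$

*Proof of Theorem 4.1.* Define
$$D(x,u)=\ell(x,u)-\bar\ell+\bar h(Ax+Bu)-h(x).$$
On bounded sets, $D$ is bounded and Lipschitz in $u$. By Lemma 4.2, it vanishes when $x\in\mathcal X$ and $u=Kx+\kappa(x)$. Sum the definition along both trajectories and subtract:
$$R_T=\sum_{t<T}D(x_t,u_t)+h(x_T^\star)-h(x_T)+\sum_{t<T}(m_t-m_t^\star).\tag{5}$$
Here $m_t=h(x_{t+1})-\bar h(Ax_t+Bu_t)$, and $m_t^\star$ is its analogue for the oracle. Both are bounded martingale differences.

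Let $\chi_t$ indicate that steps $t-1$ and $t$ are regular but $x_t\notin(1-\beta\eta_t)\mathcal X$. Lemma 4.3(ii) and $\|\zeta_t\|\le3\eta_t$ give, for $t\ge2$,
$$D(x_t,u_t)\le C\big(\eta_t+\chi_t+\mathbb 1\{t-1\text{ or }t\text{ is not regular}\}\big).\tag{6}$$

To bound $\chi_t$, write $\mathcal X=\{x:n_j^\top x\le1\text{ for all }j\}$ with finitely many $n_j\ne0$. Condition on the history just before $w_{t-1}$ is drawn, and suppose that step $t-1$ is regular. Take $y$ from Lemma 4.3(i) and set $y^j=y-\beta\eta_tn_j/\|n_j\|^2$. Then $n_j^\top(y^j+w_{t-1})\le1-\beta\eta_t$ almost surely. By Assumption 2.5, the laws of $x_t$ and $y^j+w_{t-1}$ are within $C(\eta_{t-1}+\eta_t)$ in total variation. A union bound over $j$ shows that the conditional mean of $\chi_t$ is at most $C(\eta_{t-1}+\eta_t)$.

Under $\mathcal G$, at most $t^\star+1+M_T+\sum_{1\le t<T}\eta_t/\eta^\circ$ steps before $T$ are not regular. Apply Azuma's inequality at level $\delta/4$ to the martingale in (5), and again to the centered sum of the $\chi_t$. With Lemma 3.1 and (6), we find that with probability at least $1-\delta$, the event $\mathcal G$ occurs and
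$$R_T\le C\Big(t^\star+1+M_T+\sqrt{T\log(4/\delta)}+\sum_{1\le t<T}\eta_t\Big).$$
The last sum is at most $C\big(\log(T/\delta)^{1/2}T^{1/2+\epsilon}+T^{1-\epsilon}\big)$, which proves the first claim. For $\epsilon\ge1/4$ we have $T^{1-\epsilon}\le T^{1/2+\epsilon}$, which gives (1). Since $R_T\le CT$ surely, the exceptional event adds at most $CT\delta$ to the expectation. $\square$

**Remark 4.4.** The proof also covers a global version of the sensitivity property used by TP, with no density. Suppose that $\mathcal B(0,3\sigma)\subset\operatorname{int}\mathcal W$. Suppose also that any two oracle trajectories with the same disturbances satisfy $\|x_k-x_k'\|\le q_k\|x_0-x_0'\|$, where $\sum_kq_k<\infty$. Then $\Pi^k\ell^\star$ is $Cq_k$-Lipschitz, so the series for $h$ converges to a Lipschitz function. Extend it by projection on $\mathcal X$. By Lemma 4.3(i), $\chi_t=0$ when $\eta^\circ$ is small. The rest is unchanged.

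## 5. Counterexamples

**Theorem 5.1.** *Fix $\epsilon\in(0,1/2)$. There are two instances satisfying Assumptions 2.1–2.4 and 3.2, with $M_T=0$ surely, such that for all large $T$ and every $\delta$,*
$$\mathbb ER_T\ge cT^{\omega}\qquad\text{and}\qquad\mathbb P(R_T\ge cT^{\omega})\ge1/3.$$
*In instance (a), $\omega=1$. In instance (b), $\omega=1-\epsilon$ and Assumption 2.5 also holds.*

Instance (a) refutes both claims of TP for every $\epsilon<1/2$. Instance (b) refutes them for every $\epsilon<1/4$, even with a regular, rotation-invariant density.

*Proof.* Both instances have state $x=(s,y,z)$, input $u=(p,q)$ and dynamics
$$s^+=w^{(1)},\qquad y^+=1000s-p+w^{(2)},\qquad z^+=q+w^{(3)}.$$
Take $Q=I$, $R=I$, $K=0$, $N=1$, $\sigma=1$, $\mathcal W=[-3,3]^3$ and $x_0=(1,0,7)$. Note that $3\sigma_t\le3\sigma_0=3^{5/4}\in(3.9,3.95)$. The tube shape is the box
$$X=\{Ex\le\mathbf 1\}=\{|s|\le8,\ |y|\le9000,\ |z|\le11\}.$$
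The set $\mathcal C$ imposes $x\in X$, $|q|\le7$ and the constraints below.

| Instance | Constraints on $p$ | Law of $w_t$ |
|---|---|---|
| (a) | $\lvert p\rvert\le400+q$ and $\lvert p\rvert\le290+20z$ | uniform on $\{-1,1\}^3$ |
| (b) | $\lvert p\rvert\le7$ | uniform on $\mathcal B(0,\sqrt5)$ |

Both laws have covariance $I$. Let $\Theta_0$ be a sufficiently small cube centered at $\theta^\star$. Since $AX\subset\frac89X$, the stability and contraction requirements hold.

*Reducing the MPC problem.* For $x\in X$, let $U_t(x)=\{v:\{x\}\times(v+\mathcal Z_t)\subset\mathcal C\}$. This set contains $0$, and (2) forces $\mathsf v_0\in U_t(x)$. Conversely, take $v\in U_t(x)$. The three coordinates of any point of $Ax+Bv+\mathcal W\oplus\mathcal Z_t$ are at most $7$, $8414$ and $10$ in absolute value, so these points lie strictly inside $X$. As $\|B\|_2=1$, the plan $(v,Ex,\mathbf 1)$ satisfies (2) when $\Theta_0$ is small.

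Thus the state stays in $X$, we have $M_T=0$, and the learner minimizes $J_{\theta_t}$ over $U_t(x_t)$. The same holds for the oracle with $\mathcal Z_t=\{0\}$, and Assumption 3.2 holds with $a^\circ=\mathbf 1$.

We have $P(\theta^\star)=I+A^\top A$. Up to terms independent of $v$,
$$J_{\theta^\star}=\|v\|^2+\|Ax+Bv\|^2=2\|v-(500s,0)\|^2.$$
So the oracle projects $o_t=(500s_t,0)$ on its feasible set. Both controllers see the same $s_t$, and expanding $\|u_t\|^2+\|x_{t+1}\|^2$ gives
$$R_T=\sum_{t<T}d_t+2\sum_{t<T}w_t^\top B(u_t-u_t^\star)+O(1),\qquad d_t=2\|u_t-o_t\|^2-2\|u_t^\star-o_t\|^2.$$
The second sum has mean zero and variance $O(T)$. Since $\omega>1/2$, Chebyshev's inequality reduces the theorem to lower bounds on $\sum_td_t$.

*Instance (a).* When $z\ge6$, the constraint $|p|\le290+20z$ is redundant. The oracle then projects $o_t$ on $U=\{|q|\le7,\ |p|\le400+q\}$. It obtains $u_t^\star=(407s_t,7)$, so $z_{t+1}^\star\in\{6,8\}$. By induction this holds at all times. The learner's input also lies in $U$, so $d_t\ge0$ always.

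We claim that the learner never leaves $\{z\le5\}$. If $z_t\le5$, the projection of $o_t$ on $U_t(x_t)$ is $\big(s_t(290+20z_t-3\sigma_t),0\big)$. Indeed, this is the projection on the slab $|p|\le290+20z_t-3\sigma_t$, and it satisfies the other tightened constraints. By strong convexity, $v_t$ is within $C\|\theta_t-\theta^\star\|$ of this point, which is at most $0.05$ when $\Theta_0$ is small. Hence $z_{t+1}\le0.05+3.95+1=5$.

With probability $1/2$, the second coordinate of $\zeta_0$ is nonpositive, and then $z_1\le7-3\sigma_0+1<5$. On this event $|p_t|\le390$ for all $t\ge1$, so
$$d_t\ge2(110^2-93^2-7^2)=6804.$$

*Instance (b).* The oracle clips $500s_t$ at $\pm7$. The first coordinate of $v_t$ is at most $7-3\sigma_t$ in absolute value. By convexity,
$$d_t\ge4(u_t^\star-o_t)^\top(u_t-u_t^\star)\ge4\,(500|s_t|-7)_+\big(3\sigma_t-\zeta_t^{(1)}\operatorname{sign}s_t\big).$$
For $t\ge1$, the right-hand sides are functions of $(w_{t-1},\zeta_t)$, so they are independent. They are bounded and have mean $c\sigma_t$. Their sum therefore has mean at least $cT^{1-\epsilon}$ and variance $O(T)$. $\square$

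**Remark 5.2.** Projecting $\hat\theta_t$ on $\Theta_0$ is not the cause of these failures. Instance (b) never uses the learner's objective. For (a), the proof of Lemma 3.1 applies at any confidence level, whichever $\delta$ the algorithm uses. Since $t^\star\to\infty$ as $\delta\to0$, the probability that the projection is ever active tends to zero.

## 6. Conclusions

Under its original assumptions, STT-MPC can have linear regret, because one cautious early step can trap it away from the oracle. A regular disturbance density rules this out. For a recursively feasible algorithm and a well-posed oracle, identity (5) then gives regret $\tilde O(T^{1/2+\epsilon}+T^{1-\epsilon})$. The second term is the cost of tightening the constraints for the excitation, and it cannot be removed. In this setting the bound of TP holds exactly for $\epsilon\ge1/4$, and its best case is $\tilde O(T^{3/4})$. We have not determined whether the slack in Assumption 3.2 or the term $M_T$ can be removed for tubes outside Lemma 3.3.

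## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Bemporad, A., Morari, M., Dua, V., and Pistikopoulos, E. N. The explicit linear quadratic regulator for constrained systems. *Automatica*, 38(1), 2002.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.*, 49, 1952.

Hutchinson, S., Jiang, N., and Alizadeh, M. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158, 2026.

Karapetyan, A., Balta, E. C., Iannelli, A., and Lygeros, J. Closed-loop finite-time analysis of suboptimal online control. arXiv:2312.05607, 2023.

Lei, C., Siriya, S., Nešić, D., and Pu, Y. Learning-based homothetic tube MPC with non-asymptotic guarantees. arXiv:2607.12343, 2026.

Li, Y., Das, S., Shamma, J., and Li, N. Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv:2111.00411, 2021.

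Lin, Y., Hu, Y., Qu, G., Li, T., and Wierman, A. Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity. arXiv:2210.12312, 2022.

Mandl, P. Estimation and control in Markov chains. *Adv. Appl. Probab.*, 6, 1974.

Mayne, D. Q., Rawlings, J. B., Rao, C. V., and Scokaert, P. O. M. Constrained model predictive control: Stability and optimality. *Automatica*, 36(6), 2000.

Muñoz-Carpintero, D. and Cannon, M. On the convergence of stochastic MPC to terminal modes of operation. arXiv:1903.06970, 2019.

Ortner, R. and Ryabko, D. Online regret bounds for undiscounted continuous reinforcement learning. *NeurIPS*, 2012.

Osband, I. and Van Roy, B. Model-based reinforcement learning and the eluder dimension. *NeurIPS*, 2014.

Robinson, S. M. Some continuity properties of polyhedral multifunctions. *Math. Programming Studies*, 14, 1981.

Schiffer, B. and Janson, L. Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret. arXiv:2504.18657, 2025.

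Shin, S., Anitescu, M., and Zavala, V. M. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.*, 32(2), 2022.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.

Tranos, D. and Proutiere, A. Sub-linear regret in adaptive model predictive control. arXiv:2310.04842, 2023.

Tranos, D., Russo, A., and Proutiere, A. Self-tuning tube-based model predictive control. arXiv:2210.00502, 2022.
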